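# The fluctuations of the information entropy of quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon entropy of a quantum measurement depends on the basis. Its average over a Haar-random basis is known exactly. We determine how the entropy fluctuates around this average, for every state $\rho$ in every finite dimension $N\ge2$. The variance is given by an exact double integral, and is of order $(\mathrm{tr}\rho^2-1/N)^2/N$. Pure states fluctuate the most, in the sense of convex order. This gives the universal bound $(\pi^2/3-3)/(N+1)$ on the variance, and a Gaussian bound on the upper tail with the optimal constant. Unless $\rho$ is maximally mixed, the standardized entropy is within Kolmogorov distance $C/\sqrt N$ of the normal law. The constant $C$ does not depend on the state, and pure states show that the rate cannot be improved.

---

A quantum state has one outcome distribution for each measurement basis, and hence a whole range of Shannon entropies. Let $\rho$ be a density matrix in dimension $2\le N<\infty$, with eigenvalues $p_r$. The entropy of a measurement in the orthonormal basis $\mathcal A=(a_1,\dots,a_N)$ is

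$$S[\rho|\mathcal A]=\sum_{j=1}^N f(s_j),\qquad s_j=\langle a_j|\rho|a_j\rangle,\qquad f(s)=-s\ln s. \tag{1}$$

Throughout, $\mathcal A$ is drawn from the Haar measure, so that (1) is a random variable. Stotland, Pomeransky, Bachmat and Cohen [1] proposed its mean as the information entropy of the state. With $\Pi_r=\prod_{r'\ne r}(p_r-p_{r'})$, they found that each $s_j$ has the density

$$P(s)=(N-1)\sum_{p_r>s}\frac{(p_r-s)^{N-2}}{\Pi_r}, \tag{2}$$

and consequently that

$$S[\rho]\equiv\mathsf E\,S[\rho|\mathcal A]=S_0(N)+S_F[\rho],\qquad S_0(N)=\sum_{k=2}^N\frac1k,\qquad S_F[\rho]=-\sum_r\frac{p_r^N\ln p_r}{\Pi_r}. \tag{3}$$

Degenerate spectra are understood as limits. The excess term obeys $0\le S_F<1-\gamma$, where $\gamma$ is Euler's constant. It had appeared earlier in [2,3] and is called the subentropy. Its subadditivity, conjectured in [1,4], was recently proved in [5].

Eq. (3) gives only the first moment of (1). More is known for a *pure* state, because the $s_j$ are then uniform spacings of the unit interval. The variance is known in that case [6], and there is a classical central limit theory [7]. For random pure states and their marginals, where the spectrum of the marginal is itself random, see [8] for variances and [9] for concentration bounds. The variance of a general sum over a random basis was bounded in [10]. For a prescribed mixed state the representation by spacings is lost, and we know of no earlier exact variance or limit theorem that covers all spectra.

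In this Letter we pass from the mean (3) to the distribution, with no assumption on the spectrum. Write

$$\Delta_\rho=S[\rho|\mathcal A]-S[\rho],\qquad V[\rho]=\mathsf E\Delta_\rho^2,\qquad \delta=\mathrm{tr}\rho^2-\frac1N,\qquad v=\frac{\pi^2}3-3\approx0.2899 .$$

The letter $\psi$ denotes a pure state. The letters $C,c$ denote positive absolute constants that may change from line to line. There are three results.

**(I)** *For every state the variance is*

$$V[\rho]=\frac N2\iint K(x,y)\,P(x)P(y)\,dx\,dy . \tag{4}$$

*The kernel depends neither on $\rho$ nor on $N$. With $q=x/(x+y)$, $\bar q=1-q$ and the dilogarithm $\mathrm{Li}_2$, it is*

$$K=(x+y)^2\Big\{(q\ln q-\bar q\ln\bar q)^2-(q-\bar q)^2(1+\ln q\ln\bar q)+(q-\bar q)\big[\mathrm{Li}_2(q)-\mathrm{Li}_2(\bar q)\big]\Big\}, \tag{5}$$

*extended by continuity to $xy=0$. Moreover*

$$\frac{N\delta^2}{9(N+1)^2}\ \le\ V[\rho]\ \le\ \frac{9N\delta^2}{(N+1)^2}. \tag{6}$$

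**(II)** *Let $\xi_1,\dots,\xi_N$ be independent exponential variables of mean one, and let $h(\xi)=f(\xi)+(2-\gamma)\xi-1$. For every state and every convex function $J:\mathbb R\to\mathbb R$,*

$$\mathsf EJ(\Delta_\rho)\ \le\ \mathsf EJ(\Delta_\psi)\ \le\ \mathsf EJ\Big(\frac1N\sum_r h(\xi_r)\Big). \tag{7}$$

*In particular*

$$V[\rho]\ \le\ V_0(N)=\frac{v+1}{N+1}-\sum_{k>N}\frac1{k^2}\ <\ \frac v{N+1}, \tag{8}$$

*and $V[\rho]=V_0(N)$ exactly for pure states. For all $t\ge0$,*

$$\mathsf P(\Delta_\rho\ge t)\le e^{-Nt^2/(2v)},\qquad \mathsf P(\Delta_\rho\le-t)\le C\,e^{-cN\min(t^2,\ t/\ln N)}. \tag{9}$$

*No smaller constant can replace $v$ in the first bound.*

**(III)** *Let $\Phi$ be the standard normal distribution function. For every state that is not maximally mixed,*

$$\sup_t\Big|\,\mathsf P\Big(S[\rho|\mathcal A]\le S_0(N)+S_F[\rho]+t\sqrt{V[\rho]}\Big)-\Phi(t)\Big|\ \le\ \frac C{\sqrt N}. \tag{10}$$

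*For pure states and large $N$ the left side is at least $c/\sqrt N$.*

The state in (III) may have any rank, and it may be arbitrarily close to the maximally mixed state, whose entropy is $\ln N$ in every basis.

We first record some moments. Put $T=\sum_r\xi_r$ and $w_r=\xi_r/T$. The vector $w$ has the law of the squared moduli of the components of a uniform unit vector $a$. It is independent of $T$, and $\mathsf ET^k=(N)_k=N(N+1)\cdots(N+k-1)$. Let $Q$ be a traceless Hermitian matrix with eigenvalues $c_r$. Then $(N)_k\,\mathsf E\langle a|Q|a\rangle^k=\mathsf E(\sum_r c_r\xi_r)^k$. The last sum has mean zero, and its cumulants of order $k\ge2$ are at most $(k-1)!\,(\mathrm{tr}Q^2)^{k/2}$ in modulus. Hence

$$\mathsf E\langle a|Q|a\rangle^2=\frac{\mathrm{tr}Q^2}{(N)_2},\qquad \mathsf E\langle a|Q|a\rangle^4\le\frac{9(\mathrm{tr}Q^2)^2}{(N)_4},\qquad \mathsf E\langle a|Q|a\rangle^8\le\frac{C(\mathrm{tr}Q^2)^4}{(N)_8}. \tag{11}$$

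For $Q=\rho-1/N$ we have $\mathrm{tr}Q^2=\delta$.

The variance involves the joint law of two outcome probabilities, and this law can be expressed through $P$ alone. Let $x,y$ be independent, each with law $P$. For absolutely continuous functions $F_1,F_2$ on $[0,1]$ with square integrable derivatives, we show in the appendix that

$$\mathrm{Cov}\big(F_1(s_1),F_2(s_2)\big)=-\frac1{2(N-1)}\,\mathsf E\Big[(x-y)\int_y^xF_1'(s)\,F_2'(x+y-s)\,ds\Big]. \tag{12}$$

This is closely related to the spline formulas of Olshanski and Faraut for corners of random matrices [11]. Since $V=N\,\mathrm{Var}f(s_1)+N(N-1)\,\mathrm{Cov}(f(s_1),f(s_2))$, we obtain (4) with

$$\begin{aligned}K(x,y)&=\big(f(x)-f(y)\big)^2-(x-y)\int_y^xf'(s)f'(x+y-s)\,ds\\&=-(x-y)^2\,\mathrm{Cov}\big(\ln\eta,\ \ln(1-\eta)\big).\end{aligned} \tag{13}$$

Here $\eta$ is uniform between $\bar q$ and $q$, and we substituted $s=(x+y)\eta$. Eq. (5) now follows from the antiderivative

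$$\int\ln\eta\,\ln(1-\eta)\,d\eta=(\eta-1)\ln\eta\,\ln(1-\eta)+f(\eta)-f(1-\eta)+2\eta-\mathrm{Li}_2(\eta).$$

For the lower bound in (6), take $\eta>\eta'$ with midpoint $\eta_0$. Convexity of $1/s$ gives

$$\ln\frac{\eta}{\eta'}\,\ln\frac{1-\eta'}{1-\eta}\ \ge\ \frac{(\eta-\eta')^2}{\eta_0(1-\eta_0)}\ \ge\ 4(\eta-\eta')^2 .$$

Averaging over two independent copies shows that minus the covariance in (13) is at least $4\,\mathrm{Var}\,\eta=(q-\bar q)^2/3$. By the Cauchy–Schwarz inequality,

$$V[\rho]\ \ge\ \frac N6\,\mathsf E\frac{(x-y)^4}{(x+y)^2}\ \ge\ \frac N6\,\frac{\big(\mathsf E(x-y)^2\big)^2}{\mathsf E(x+y)^2}.$$

Eq. (11) gives $\mathsf E(x-y)^2=2\delta/(N)_2$ and $\mathsf E(x+y)^2\le6/N^2$, and the lower bound follows.

For the upper bound put $\phi(z)=z\ln z-z+1$, so that $0\le\phi(z)\le(z-1)^2$. Then

$$S[\rho|\mathcal A]=\ln N-\frac1N\sum_jG(a_j),\qquad G(a)=\phi\big(N\langle a|\rho|a\rangle\big). \tag{14}$$

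From now on we regard unit vectors as rays, and take norms of functions with respect to the uniform probability measure on rays. Let $g^\perp$ be the component of a real function $g$ orthogonal to all Hermitian forms $\langle a|Q|a\rangle$, constants included. A Hermitian form has the same sum over every basis, so only $g^\perp$ contributes to the fluctuations. More precisely (see appendix),

$$\Big|\,\mathrm{Var}\sum_jg(a_j)-N\|g^\perp\|_2^2\,\Big|\ \le\ 2\|g^\perp\|_2^2 . \tag{15}$$

By (11), $\|G^\perp\|_2^2\le\|G\|_2^2\le9N^4\delta^2/(N)_4$. Hence $V[\rho]\le9N\delta^2/[(N+1)(N+3)]$, which completes the proof of (I).

We turn to (II). Jozsa, Robb and Wootters [3] constructed a decomposition of $\rho$ into pure states, the Scrooge ensemble, from which all bases extract the same information. We rederive their identity in Gaussian form (see also [12]).

Let $\chi$ be a circular complex Gaussian vector with covariance $\rho$, and let $\hat\chi$ be its ray. Then $|\langle a_j|\chi\rangle|^2$ has the law of $s_j\xi$, where $\xi$ is exponential with mean one. Also $\mathsf Ef(s\xi)=f(s)-(1-\gamma)s$. Summing over $j$ gives, for every fixed basis,

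$$S[\rho|\mathcal A]=1-\gamma+\mathsf E_\chi f(|\chi|^2)+\mathsf E_\chi\big(|\chi|^2\,S[\hat\chi|\mathcal A]\big).$$

Let $\mu$ be the law of $\hat\chi$ weighted by $|\chi|^2$. It is a probability measure. Subtracting the mean over bases, we get

$$\Delta_\rho(\mathcal A)=\int\Delta_\psi(\mathcal A)\,d\mu(\psi). \tag{16}$$

All the $\Delta_\psi$ have the same law, so Jensen's inequality gives the first half of (7).

For the second half, realize $\Delta_\psi$ as $\sum_rf(w_r)-S_0(N)$. The derivatives of the Gamma function at $2$ and $3$ give $\mathsf Eh=0$ and $\mathsf Eh^2=v$. Substituting $\xi_r=Tw_r$,

$$\sum_rh(\xi_r)=T\Delta_\psi+R(T),\qquad R(T)=f(T)+\big(S_0(N)+2-\gamma\big)T-N. \tag{17}$$

Taking means shows that $\mathsf ER(T)=0$. The conditional mean of (17) given $w$ is therefore $N\Delta_\psi$, and Jensen's inequality applies again.

Eq. (8) is the case $J(t)=t^2$, combined with the known pure state variance $V_0(N)$ [6] and with $\sum_{k>N}k^{-2}>1/(N+1)$. Suppose that $V[\rho]=V_0(N)$. By (16), $\int\mathsf E(\Delta_\psi-\Delta_\rho)^2d\mu=V_0-V[\rho]=0$, so the continuous functions $\Delta_\psi$ coincide for $\mu$-almost all $\psi$. But $\Delta_\psi(\mathcal A)=-S_0(N)$ exactly when $\psi$ belongs to $\mathcal A$, so at most $N$ rays share one such function. For a mixed state $\mu$ has no atoms. Hence $\rho$ is pure.

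The upper tail rests on the numerical inequality

$$\max h=e^{1-\gamma}-1=0.526\ldots\ <\ \sqrt v=0.538\ldots$$

We use the argument of Bennett and Hoeffding [13]. For $\lambda\ge0$, take the quadratic polynomial that is tangent to $e^{\lambda u}$ at $u=-\sqrt v$ and agrees with it at $u=\sqrt v$. It dominates $e^{\lambda u}$ on $u\le\sqrt v$, because the third derivative of the exponential is nonnegative. Its expectation at $u=h$ depends on two moments only, and equals $\cosh(\lambda\sqrt v)\le e^{v\lambda^2/2}$. By (7), $\mathsf Ee^{\lambda N\Delta_\rho}\le e^{Nv\lambda^2/2}$. Markov's inequality with $\lambda=t/v$ gives the first bound in (9).

For the lower tail, let $D=\ln N-\sum_rf(w_r)\ge0$. Then $\sum_r\phi(\xi_r)=TD+N\phi(T/N)$. The event $N\le T\le2N$ is independent of $D$ and has probability at least $c$. On this event $ND\le\sum_r\tilde\phi(\xi_r)$, where $\tilde\phi(\xi)=\phi(\xi)1_{\xi\le2N}$.

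For $0\le\lambda\le1/(2\ln 2N)$ we have $0\le\lambda\tilde\phi(\xi)\le1+\xi/2$. Since $\mathsf E\phi(\xi)=1-\gamma$, and $e^u\le1+u+u^2e^u$ for $u\ge0$, it follows that

$$\mathsf Ee^{\lambda ND}\le C\big(\mathsf Ee^{\lambda\tilde\phi(\xi)}\big)^N\le C\,e^{N(1-\gamma)\lambda+CN\lambda^2}.$$

Now $-\Delta_\psi=D-\mathsf ED$, and $\mathsf ED=\ln N-S_0(N)\ge1-\gamma-1/(2N)$. Thus (7) gives $\mathsf Ee^{-\lambda N\Delta_\rho}\le Ce^{CN\lambda^2}$. Optimizing over the allowed $\lambda$ gives the second bound in (9).

Result (III) follows from a central limit theorem for random bases, proved in the appendix. *Let $g$ be a real measurable function of a ray, with $g=g^\perp$, $\|g\|_2=1$ and $\|g\|_4\le B$. Then*

$$\sup_t\Big|\,\mathsf P\Big(\sum_jg(a_j)\le t\sqrt N\Big)-\Phi(t)\Big|\ \le\ \frac{C_B}{\sqrt N}, \tag{18}$$

*where $C_B$ depends only on $B$.*

We apply it to $g=-G^\perp/\|G^\perp\|_2$, and check that $B$ can be chosen independently of the state. The last bound in (11) gives $\|G\|_4\le C\delta$. The first two show that the $L^4$ norm of a traceless form is at most $\sqrt3$ times its $L^2$ norm. Therefore $\|G^\perp\|_4\le(2+\sqrt3)\|G\|_4\le C\delta$. In the other direction, (15) and (6) give

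$$\|G^\perp\|_2^2\ \ge\ \frac{N^2V[\rho]}{N+2}\ \ge\ c\,\delta^2 .$$

So $\delta$ cancels and $B$ is an absolute constant. By (14) and (15), $\Delta_\rho/\sqrt{V[\rho]}=\sum_jg(a_j)/\sqrt{N'}$ with $|N'-N|\le2$. For $N\ge8$, replacing $N$ by $N'$ in (18) costs $O(1/N)$. For smaller $N$ the claim is trivial. This proves (10).

For pure states, (10) and $V_0=v/N+O(N^{-2})$ imply $\mathsf P(\Delta_\psi\ge u\sqrt{v/N})\to1-\Phi(u)$. Taking $u$ large shows that the constant $v$ in (9) is optimal.

It remains to show that the rate in (10) is optimal. Put $Z=\Delta_\psi/\sqrt{V_0}$ and $\Sigma=\sum_rh(\xi_r)/\sqrt{Nv}$. By (17), $\Sigma=AZ+A'$, where $A=T\sqrt{V_0/(Nv)}$ and $A'=R(T)/\sqrt{Nv}$ are independent of $Z$. Both $\mathsf EA$ and $\mathsf EA^2$ are $1+O(1/N)$. Also $\mathsf EA'=0$ and $\mathsf EA'^2=1-\mathsf EA^2=O(1/N)$. Taylor's formula then gives $\mathsf EF(\Sigma)=\mathsf EF(Z)+O(1/N)$ for every smooth $F$ of compact support.

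The Edgeworth expansion for independent, identically distributed nonlattice variables [14, XVI.4] states that, uniformly in $t$,

$$\mathsf P(\Sigma\le t)=\Phi(t)+\frac{\mathsf Eh^3}{6v^{3/2}\sqrt N}\,(1-t^2)\,\Phi'(t)+o(N^{-1/2}).$$

Here $\mathsf Eh^3=\mathsf E\big[(h+\sqrt v)^2(h-\sqrt v)\big]<0$. So for a suitable fixed $F$ and large $N$ we have $|\mathsf EF(Z)-\int F\,d\Phi|\ge c/\sqrt N$. This difference is at most $\int|F'|$ times the left side of (10), which completes the proof of (III).

Conditioning of the kind used in (17) also settles a property of the mean. The inequality

$$S[\sigma_A\otimes\sigma_B]\ \ge\ S[\sigma_A]+S[\sigma_B] \tag{19}$$

was proposed in [1] and verified there for uniform mixtures. It holds for all product states. By (14), $\ln N-S[\rho]=\mathsf E(z_\rho\ln z_\rho)$, where $z_\rho=N\sum_rp_rw_r$ has mean one. For the product state, arrange the weights $w$ in an $N_A\times N_B$ array. The row sums $u_r$ are independent of the normalized rows, which are independent and uniform on the simplex.

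Let $\zeta=N_A\sum_rp^A_ru_r$, where $p^A_r$ are the eigenvalues of $\sigma_A$. Then $z_\rho$ is a convex combination of variables $\zeta z_B^{(r)}$. The coefficients depend on $u$ only, and the $z_B^{(r)}$ are copies of $z_{\sigma_B}$ independent of $u$. Convexity gives

$$\mathsf E(z_\rho\ln z_\rho)\le\mathsf E(\zeta\ln\zeta)+\mathsf E(z_{\sigma_B}\ln z_{\sigma_B}).$$

Splitting the array into columns instead shows that $\zeta$ is a convex combination of copies of $z_{\sigma_A}$, with coefficients independent of them. Hence $\mathsf E(\zeta\ln\zeta)\le\mathsf E(z_{\sigma_A}\ln z_{\sigma_A})$, and (19) follows.

**Summary:** For every state in finite dimension, the entropy in a single Haar-random basis differs from $S_0(N)+S_F[\rho]$ by an amount of order $(\mathrm{tr}\rho^2-1/N)/\sqrt N$. Its variance is determined by the same density $P(s)$ that determines its mean. Pure states have the smallest mean and the largest fluctuations, and the constant $\pi^2/3-3$ bounds the scaled variance as $1-\gamma$ bounds the excess entropy. Except at the maximally mixed state, the fluctuations are Gaussian up to an error of order $N^{-1/2}$, uniformly in the state. We have not tried to optimize the constants in (6) and (10).

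**Appendix:** We prove (12), (15) and (18), in this order.

*Proof of (12).* For distinct $p_r$ and distinct $t_j$, the Harish-Chandra–Itzykson–Zuber formula [15] reads

$$\mathsf E\,e^{\sum_jt_js_j}=\Big(\prod_{k<N}k!\Big)\frac{\det[e^{p_rt_j}]}{\prod_{r<r'}(p_r-p_{r'})\prod_{j<j'}(t_j-t_{j'})}.$$

Expand the determinant along its first column, or along its first two columns, and let the other $t_j$ tend to zero. The same formula in lower dimension evaluates the complementary minors. With $H(\alpha)=\sum_re^{\alpha p_r}/\Pi_r$, the results are $\hat P(\alpha)\equiv\mathsf Ee^{\alpha s_1}=(N-1)!\,\alpha^{1-N}H(\alpha)$ and

$$\mathsf Ee^{\alpha s_1+\beta s_2}=-\frac{(N-1)!\,(N-2)!}{(\alpha\beta)^{N-2}}\ \frac{H'(\alpha)H(\beta)-H(\alpha)H'(\beta)}{\alpha-\beta}.$$

Eliminate $H$ in favour of $\hat P$, and then symmetrize in $x,y$:

$$\begin{aligned}\mathsf Ee^{\alpha s_1+\beta s_2}-\hat P(\alpha)\hat P(\beta)&=-\frac{\alpha\beta}{N-1}\,\frac{\mathsf E\big[(x-y)e^{\alpha x+\beta y}\big]}{\alpha-\beta}\\&=-\frac{\alpha\beta}{2(N-1)}\,\mathsf E\Big[(x-y)\int_y^xe^{\alpha s+\beta(x+y-s)}ds\Big].\end{aligned}$$

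The first and last expressions are continuous in $\rho$, so the identity extends to degenerate spectra. Comparing Taylor coefficients gives (12) for polynomials. Both sides of (12) are continuous in the norm $\|F\|_\infty+\|F'\|_{L^2[0,1]}$, in which polynomials are dense. This proves (12).

*Proof of (15).* As in [10], we use spherical harmonics. The following facts are standard [16]. A real square integrable function of a ray has an orthogonal expansion $g=\sum_{k\ge0}g^{(k)}$. The term $g^{(0)}$ is constant, and $g^{(1)}$ is the projection on the traceless Hermitian forms. If the joint law of two rays $a,b$ is unitarily invariant, then

$$\mathsf E\,g(a)g(b)=\sum_k\|g^{(k)}\|_2^2\ \mathsf E\ {}_2F_1\big(-k,\,k+N-1;\,N-1;\,1-|\langle a|b\rangle|^2\big).$$

For orthogonal rays the Chu–Vandermonde sum gives

$$\mathsf E\,g(a_1)g(a_2)=\sum_k\theta_k\|g^{(k)}\|_2^2,\qquad\theta_k=\frac{(-1)^kk!}{(N-1)_k}. \tag{20}$$

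Thus $\mathrm{Var}\sum_jg(a_j)=N\sum_{k\ge1}[1+(N-1)\theta_k]\,\|g^{(k)}\|_2^2$. The term $k=1$ vanishes, and $(N-1)|\theta_k|\le2/N$ for $k\ge2$. This proves (15).

We need one more consequence. Let $W$ be a uniform random subspace of dimension $m$, and let $\bar g(W)$ be the mean of $g$ over the rays in $W$. Given $W$, take $a,b$ independent and uniform in it. Then $1-|\langle a|b\rangle|^2$ has moments $(m-1)_l/(m)_l$, and the Pfaff–Saalschütz sum gives

$$\mathsf E\,\bar g(W)^2=\sum_k\lambda_k(m)\|g^{(k)}\|_2^2,\qquad\lambda_k(m)=\frac{k!\,(N-m)_k}{(m)_k\,(N-1)_k}\le\frac{k!}{(m)_k}. \tag{21}$$

Both $\lambda_k(m)$ and its upper bound are nonincreasing in $k$.

*Proof of (18).* We may assume $N\ge8$. Constants may now depend on $B$. We reveal the basis one vector at a time, as in the usual proofs of the martingale central limit theorem (see [17]). An additional smoothing step, which uses rotations inside pairs of basis vectors, gives the rate $N^{-1/2}$.

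*Step 1: the martingale.* Write $g_j=g(a_j)$, and let $\mathsf E_j$ be the expectation given $a_1,\dots,a_j$. Let $W_j$ be the span of $a_j,\dots,a_N$, of dimension $m=N-j+1$. Then

$$M_j\equiv\mathsf E_j\sum_ig_i=\sum_{i\le j}g_i+(N-j)\,\bar g(W_{j+1}),\qquad M_0=0 .$$

Its increments are $g_j+\epsilon_j$, where $\epsilon_N=-g_N$ and, for $m\ge2$,

$$\epsilon_j=(m-1)\big[\bar g(W_{j+1})-\bar g(W_j)\big]-\bar g(W_j).$$

Since $\mathsf E_{j-1}\bar g(W_{j+1})=\bar g(W_j)$, Eq. (21) gives

$$\mathsf E\epsilon_j^2=\sum_{k\ge2}\Big\{(m-1)^2\big[\lambda_k(m-1)-\lambda_k(m)\big]+\lambda_k(m)\Big\}\|g^{(k)}\|_2^2 .$$

For $k\ge3$ the square bracket is at most $\lambda_k(m-1)\le6/(m-1)_3$. For $k=2$, write $\lambda_2(m)$ as the product of $2/(m)_2$ and $(N-m)_2/(N-1)_2\le1$. Between $m-1$ and $m$ the first factor drops by $4/(m-1)_3$ and the second by at most $2/N$. So the bracket is at most $8/(m-1)_3$. Together with $\lambda_k(m)\le2/(m)_2$, this gives the first of the bounds

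$$\mathsf E\epsilon_j^2\le\frac8m,\qquad\mathsf E\big(\overline{g^2}(W_j)-1\big)^2\le\frac{B^4}m. \tag{22}$$

The second is (21) applied to the centred function $g^2-1$. Both also hold for $m=1$.

*Step 2: one increment.* Let $\tau=t/\sqrt N$ with $|\tau|\le1$, and put

$$r_j=\mathsf E_{j-1}e^{i\tau(g_j+\epsilon_j)}-e^{-\tau^2/2}.$$

This is a function of $W_j$ alone. The function $\omega(u)=e^{iu}-1-iu$ satisfies $|\omega'(u)|\le|u|$ and $|\omega(u)+u^2/2|\le|u|^3$. The increment has conditional mean zero, so

$$|r_j|\le\tau^2\big|\overline{g^2}(W_j)-1\big|+\mathsf E_{j-1}\Big[\tau^2|\epsilon_jg_j|+\tau^2\epsilon_j^2+|\tau|^3\big(1+|g_j|^3\big)\Big].$$

Let $\Omega$ be any event determined by $a_1,\dots,a_{j-1}$. Hölder's inequality and (22) give

$$\mathsf E\big(|r_j|1_\Omega\big)\le C\,\mathsf P(\Omega)^{1/4}\Big(\frac{\tau^2}{\sqrt m}+|\tau|^3\Big)+\frac{8\tau^2}m. \tag{23}$$

The characteristic function $\varphi(t)=\mathsf Ee^{i\tau M_N}$ satisfies the telescoping identity

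$$\varphi(t)-e^{-t^2/2}=\sum_{j=1}^Ne^{-(N-j)\tau^2/2}\ \mathsf E\big(e^{i\tau M_{j-1}}r_j\big). \tag{24}$$

*Step 3: smoothing.* Let $n=\lfloor N/4\rfloor$. For $l\le n$, let $L_l$ be the plane spanned by $a_{2l-1},a_{2l}$, and put $Y_l=g_{2l-1}+g_{2l}$. Let $\mathcal G$ be the $\sigma$-algebra generated by these planes and by $a_{2n+1},\dots,a_N$. The Haar measure is invariant under separate rotations of the pairs. Hence, given $\mathcal G$, the pairs are independent Haar bases of their planes.

Let $Y,Y'$ be conditionally independent copies of $Y_1$ given $L_1$. By (20) and (21), with $\lambda_k(2)\le1/3$ and $|\theta_k|\le1/28$ for $k\ge2$,

$$\mathsf E(Y-Y')^2=2\sum_{k\ge2}\big[2+2\theta_k-4\lambda_k(2)\big]\|g^{(k)}\|_2^2\ \ge\ 1 .$$

Also $\|Y-Y'\|_4\le4B$. Set $\Lambda=32B^2$ and

$$b(L_1)=\mathsf E\big[(Y-Y')^2\,1_{|Y-Y'|\le\Lambda}\ \big|\ L_1\big].$$

Then $0\le b\le\Lambda^2$ and $\mathsf Eb\ge1-(4B)^4/\Lambda^2=3/4$. For $|\tau|\le1/\Lambda$,

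$$\big|\mathsf E(e^{i\tau Y}|L_1)\big|^2=\mathsf E\big(\cos\tau(Y-Y')\,\big|\,L_1\big)\le1-\tau^2b(L_1)/3. \tag{25}$$

Next we show that the $b(L_l)$ are nearly uncorrelated. By (21) with $m=N-2$, conditioning on $(a_3,a_4)$ multiplies the variance of any function of $a_1$ by at most $\lambda_1(N-2)=2/[(N-1)(N-2)]$. The adjoint map has the same norm. So $X=b(L_2)$, which is a function of $(a_3,a_4)$, obeys

$$\mathrm{Var}\,\mathsf E_1X\le\frac{2\,\mathrm{Var}X}{(N-1)(N-2)}.$$

The same argument inside $a_1^\perp$ gives

$$\mathrm{Var}(\mathsf E_2X\,|\,a_1)\le\frac{2\,\mathrm{Var}(X|a_1)}{(N-2)(N-3)}.$$

Hence $\mathrm{Var}\,\mathsf E_2X\le4\,\mathrm{Var}X/(N-3)^2$, and $|\mathrm{Cov}(b(L_1),b(L_2))|\le2\Lambda^4/(N-3)$. It follows that $\sum_lb(L_l)$ has variance at most $CN$. By Chebyshev's inequality the event $\Omega_0=\{\sum_lb(L_l)<n/4\}$ has probability at most $C/N$.

For $j\ge2n$ the variable $M_j-\sum_lY_l$ is $\mathcal G$-measurable. Conditional independence and (25) therefore give

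$$\big|\mathsf E(e^{i\tau M_j}|\mathcal G)\big|\le e^{-ct^2}+1_{\Omega_0},\qquad j\ge2n,\quad|t|\le\sqrt N/\Lambda. \tag{26}$$

*Step 4: conclusion.* For $j\le2n$ the prefactor in (24) is at most $e^{-t^2/4}$. For $j>2n$ the variable $r_j$ is $\mathcal G$-measurable, so (26) applies, and $\Omega_0$ is determined by $a_1,\dots,a_{j-1}$. Sum (23) over all $j$ with $\Omega$ the whole space, and over $j>2n$ with $\Omega=\Omega_0$. For $|t|\le\sqrt N/\Lambda$ this yields

$$\big|\varphi(t)-e^{-t^2/2}\big|\le C\,(t^2+|t|^3)\big(N^{-1/2}e^{-ct^2}+N^{-3/4}\big). \tag{27}$$

In the same range, (26) with $j=N$ gives

$$|\varphi(t)|\le e^{-ct^2}+C/N. \tag{28}$$

By Esseen's inequality [14, XVI.3], the left side of (18) is at most

$$\frac1\pi\int_{|t|\le\sqrt N/\Lambda}\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac{C\Lambda}{\sqrt N}.$$

Use (27) for $|t|\le N^{1/12}$ and (28) on the rest of the range. Each part contributes at most $C/\sqrt N$. This proves (18).
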